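# One No-Op Memory Erases All Spurious States of the Modern Hopfield Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the no-op memory of the outlier-efficient Hopfield model (Hu et al., 2024), given enough weight, removes every spurious state. Let $K$ be its weight and let $S$ be the crosstalk among $M$ arbitrary patterns. Our main result is that the energy has at most $M+1$ local minima, one per pattern and one near the origin, once $K$ exceeds $c_\star S$ plus a term independent of $M$ and of the dimension. The constant $c_\star=\max_{s>1}(s-1)/\cosh s\approx0.266$ is optimal. We also determine the cost in capacity: in the worst case, a spurious-free memory tolerates asymptotically exactly $1/(1+c_\star)\approx79\%$ of the load that the softmax model can store at all. For random spherical patterns the capacity exponent is unchanged. For separated unit patterns, logits of size $O(\log M)$ give a spurious-free memory, whereas $\mathrm{Softmax}$ and $\mathrm{Softmax}_1$ can require logits of size $\Omega(M)$.

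## 1 Introduction

We ask what a no-op memory does to the other attractors of a modern Hopfield model. Hu et al. (2024) add such a memory to the energy of Ramsauer et al. (2021) so that an attention head can decline to update. They study no-op weight $K=1$, which gives the $\mathrm{Softmax}_1$ attention of Miller (2023), and remark that any weight $K$ is possible.

The no-op competes with every attractor, so a large $K$ eventually destroys them all. Some attractors are stored patterns. Others are *spurious*: averages of many patterns that trap the retrieval dynamics. This raises a question.

> As the no-op gets heavier, do all spurious states disappear before the first stored pattern does? How heavy must it be?

We prove that they do, for every set of equal-norm patterns up to a constant fraction of the storage limit, and we find the optimal constants. Earlier work shows that a thresholded energy has an attractor at the origin (Moriai et al., 2025), and that a well-separated pattern has an attractor nearby (Ramsauer et al., 2021). Neither result excludes further attractors. To our knowledge, ours is the first description of all local minima of a log-sum-exp memory that holds for arbitrary patterns this close to capacity. Appendix A discusses related works.

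**Contributions.**

- **Spurious-free guarantee.** A no-op of weight about $0.266$ times the crosstalk leaves at most $M+1$ local minima (Theorem 3.1). The patterns need not be random, separated or normalized. No smaller constant works (Theorem 3.2).
- **Memory capacity.** The worst-case price of this guarantee is exactly a factor $1+c_\star$ in load (Theorem 3.3). Random patterns keep the full capacity exponent of the softmax model (Corollary 3.1).
- **Outlier efficiency.** The no-op reduces the logit range needed for a spurious-free memory exponentially (Corollary 3.2).

## 2 Hopfield Model with a Weighted No-Op

This section recalls the model and introduces the quantity against which the no-op is weighed.

### 2.1 Background

Fix patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$, an inverse temperature $\beta>0$ and a real weight $K\ge0$. The $\mathrm{lse}_K$ energy of Hu et al. (2024) is

$$\mathcal H_K(x)=\tfrac12\|x\|^2-\beta^{-1}\log\big(K+Z(x)\big),\qquad Z(x)=\sum_{\mu=1}^M e^{\beta\langle\xi_\mu,x\rangle}.$$

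The softmax model is the case $K=0$. We treat the no-op as a pattern $\xi_0=0$ and write

$$p_0(x)=\frac K{K+Z(x)},\qquad p_\mu(x)=\frac{e^{\beta\langle\xi_\mu,x\rangle}}{K+Z(x)}\quad(\mu\in[M]).$$

The retrieval dynamics is $\mathcal T_K(x)=\sum_\mu p_\mu(x)\xi_\mu$. Let $\Sigma(x)$ be the covariance of $\xi_0,\dots,\xi_M$ under $p(x)$. Then

$$\nabla\mathcal H_K(x)=x-\mathcal T_K(x),\qquad\nabla^2\mathcal H_K(x)=I-\beta\Sigma(x).$$

Convexity of $\log(K+Z)$ gives the usual descent inequality

$$\mathcal H_K(\mathcal T_K(x))\le\mathcal H_K(x)-\tfrac12\|\mathcal T_K(x)-x\|^2.\tag{2.1}$$

### 2.2 One Attractor More

**Definition 2.1 (Pure, Mixed and Clean).** A fixed point $x$ of $\mathcal T_K$ is *stable* if $\nabla^2\mathcal H_K(x)\succeq0$. For $\mu\in[M]$, it is *$\mu$-pure* if $p_\mu(x)>2/3$. It is *mixed* if it is $\mu$-pure for no $\mu\in[M]$. The pattern $\xi_\mu$ is *stored* if there is a $\mu$-pure local minimum. The model is *clean* if all patterns are stored and $\mathcal H_K$ has at most $M+1$ local minima.

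Every local minimum is a stable fixed point. A clean model is allowed one attractor beyond its patterns, which serves as the answer "no match".

Put $m=\max_\mu\|\xi_\mu\|$. The *logit range* $b$ and the *crosstalk* $S$ are

$$b=\beta m^2,\qquad S=\max_{\mu\in[M]}\sum_{\nu\in[M]\setminus\{\mu\}}e^{\beta\langle\xi_\mu,\xi_\nu\rangle}.$$

Our threshold is

$$K_\star=c_\star S+10^3b+10^6,\qquad c_\star=\max_{s>1}\frac{s-1}{\cosh s}=0.2659\ldots$$

The maximum is attained at the root $s_\star=2.034\ldots$ of $(s-1)\tanh s=1$.

### 2.3 Connection to Deep Learning

One step of $\mathcal T_K$ is an attention head with one extra logit, equal to $\log K$, whose value vector is zero. A heavy no-op therefore costs a single scalar. Since $S\le Me^b$, this scalar is moderate: $\log K_\star\le b+\log M+14$.

## 3 Theoretical Analysis

We first classify the stable fixed points. We then show that the patterns survive.

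### 3.1 Spurious-Free Guarantee

**Theorem 3.1 (No Spurious States).** Let the patterns and $\beta$ be arbitrary, and let $K\ge K_\star$.

1. There is exactly one mixed stable fixed point $x_0^\star$. It is a nondegenerate local minimum, $\beta\|x_0^\star\|^2\le5$, and $p_\mu(x_0^\star)\le200/K$ for all $\mu\in[M]$.
2. For each $\mu\in[M]$ there is at most one $\mu$-pure stable fixed point $x_\mu^\star$. It satisfies $\beta\|x_\mu^\star-\xi_\mu\|^2\le1/2$.
3. From Lebesgue-almost every query, the retrieval dynamics converges to one of these at most $M+1$ points.

*Proof Sketch.* At a stable fixed point, either one pattern has weight above $2/3$ or every pattern has weight $O(1/K)$. In the first case, a second stable fixed point dominated by the same pattern would produce a distribution with a heavy atom, zero skewness and kurtosis at most $3$. No such distribution exists. In the second case, we show that a flat direction of the energy forces a crosstalk of about $K/c_\star$ or more. Mixed stable fixed points therefore cannot bifurcate on $[K_\star,\infty]$, and at $K=\infty$ there is only one. See Appendix C.1 for the full proof. ∎

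**Theorem 3.2 (Optimality of $c_\star$).** For every $b\ge3$ and every even $M>2b+2$, there are $M$ equal-norm patterns in $\mathbb R^{M-1}$ with logit range $b$ such that $\mathcal H_K$ has at least two mixed local minima for every $K\in[0,c_\star S]$.

*Proof.* See Appendix C.2. ∎

**Remark 3.1.** In these examples $S\to\infty$ with $M$, so no additive term depending only on $b$ compensates for a smaller constant. A term linear in $b$ is also necessary. For $M=1$, the point $y\xi_1$ is fixed exactly when $K=(1-y)e^{by}/y$, so a mixed fixed point requires $K\ge eb/3$. In particular, the no-op need not be an attractor when $K=1$.

### 3.2 Retrieval Error and Memory Capacity

The contraction argument of Ramsauer et al. (2021) applies with $K+S$ in place of $S$.

**Lemma 3.1 (Retrieval Error).** Let $b\ge1$ and $\epsilon_\mu=(K+S)e^{-\beta\|\xi_\mu\|^2}$. If $0<4eb\epsilon_\mu<1$, then $\xi_\mu$ is stored by a local minimum at distance at most $2em\epsilon_\mu$. This minimum attracts every query within distance $\frac1{2\beta m}\log\frac1{4b\epsilon_\mu}$ of $\xi_\mu$.

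*Proof.* See Appendix C.3. ∎

When $K_\star\le S/3$, passing from $K=0$ to $K=K_\star$ shortens this certified radius by at most $\log(4/3)/(2\beta m)$.

For equal-norm patterns we can compute the cost in capacity exactly. Define the *load* $L=bSe^{1-b}$. For orthogonal patterns it is proportional to $M-1$.

**Theorem 3.3 (Price of a Clean Memory).** Fix $\delta\in(0,1)$. For all $b\ge b_0(\delta)$, the following hold for equal-norm patterns with logit range $b$.

1. If $L\le1-\delta$, the softmax model stores all patterns. There is a pattern set with $L\le1+\delta$ of which it stores none.
2. If $L\le\frac{1-\delta}{1+c_\star}$, the model with $K=K_\star$ stores all patterns and has exactly $M+1$ local minima. There is a pattern set with $L\le\frac{1+\delta}{1+c_\star}$ for which no $K\ge0$ gives a clean model.

*Proof.* See Appendix C.4. ∎

For random unit patterns and $\beta=\lambda d$, Lucibello and Mézard (2024) find that the softmax model stores $e^{\alpha d}$ patterns up to the threshold $\alpha=\lambda-\zeta(\lambda)$, where

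$$\zeta(\lambda)=\max_{|t|<1}\big\{\lambda t+\tfrac12\log(1-t^2)\big\}.$$

The whole of this range can be made spurious-free.

**Corollary 3.1 (Clean Exponential Capacity).** Let $\beta=\lambda d$ and $0<\alpha<\lambda-\zeta(\lambda)$. Draw $M=\lfloor e^{\alpha d}\rfloor$ patterns independently and uniformly from the unit sphere. There is $\kappa=\kappa(\alpha,\lambda)<\lambda$ such that, with probability tending to $1$ as $d\to\infty$, the model with $K=e^{\kappa d}$ stores all patterns and has exactly $M+1$ local minima.

*Proof.* See Appendix C.5. ∎

### 3.3 Outlier Efficiency

One can also try to remove spurious states by raising $\beta$. This widens the logit range, which Hu et al. (2024) identify as the source of outliers. The no-op is exponentially more economical.

**Corollary 3.2 (Logit Range).** Fix $\Delta\in(0,1)$ and $\delta>0$, and let $M$ be sufficiently large. Consider sets of $M$ unit patterns with pairwise inner products at most $1-\Delta$.

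1. For every such set, the model with $\beta=(1+\delta)\Delta^{-1}\log M$ and $K=Me^{\beta(1-\Delta)}$ is clean. Here $\log K\le\beta$.
2. For even $M$, there is such a set for which no model with $K\le M$ and $\beta<(M/2-1)/\Delta$ is clean. This covers $\mathrm{Softmax}$ and $\mathrm{Softmax}_1$.

*Proof.* See Appendix C.6. ∎

## 4 Conclusion and Discussion

We show that a single no-op memory controls the attractors of a modern Hopfield model. A weight of about $c_\star$ times the crosstalk is sufficient to erase all spurious states, and in the worst case it is necessary. The price is about $21\%$ of the worst-case load.

**Limitation and Future Work.** The results concern iterated retrieval with fixed patterns, and we report no experiments. The additive constants in $K_\star$ are not optimized, and the extremal examples have dimension $M-1$. Lemma 3.1 controls a certified part of each basin; a query outside it that softmax would retrieve may now end at the no-op. It remains open to find the best constant in a fixed dimension.

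# Supplementary Material

## A Related Works

**Spurious States.** Amit et al. (1985) analyze mixture states of the classical Hopfield model and their disappearance under thermal noise. Roudi and Treves (2003) use replica calculations to study when mixtures lose stability in threshold-linear networks. Thus the idea that mixtures are more fragile than memories is old. Ramsauer et al. (2021) exhibit metastable averages of similar patterns in the log-sum-exp model, and Schimmenti and Ciarchi (2026) study bifurcations of its equilibria. Gayrard (2025) constructs mixed minima for classical, dense and modern models. Since $e^{-\beta\mathcal H_K}$ is proportional to an isotropic Gaussian mixture, spurious states correspond to the extra modes studied by Edelsbrunner et al. (2013). Bachmann et al. (1987) avoid spurious states with singular Coulomb potentials, whose dynamics is not softmax attention.

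**Null Attractors.** Iatropoulos et al. (2022) observe that a zero-temperature threshold network can send unfamiliar queries to the origin. Closest to our work, Moriai et al. (2025) use the energy with $\max\{K,Z\}$ in place of $K+Z$. They prove that the origin is an attractor when $K>M$ and use it for out-of-distribution detection. They do not classify the remaining attractors.

## B Supplementary Backgrounds

We use two published results on iterations. Villatoro (2026) applies the first to the softmax model in the same way.

**Fact B.1** (Absil et al., 2005). Let $f$ be real analytic on $\mathbb R^n$. Let $(x_k)$ be a bounded sequence with $f(x_k)-f(x_{k+1})\ge c\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|$ for some $c>0$, and suppose $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges.

**Fact B.2** (Lee et al., 2019). Let $g:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\det Dg\ne0$ everywhere. The points whose orbits converge to a fixed point where $Dg$ has an eigenvalue of modulus greater than $1$ form a null set.

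## C Proofs of Main Text

Rescaling $x$ and the patterns by $\sqrt\beta$ preserves $b$, $S$ and $p$. We therefore take $\beta=1$ in C.1, C.2 and C.4, and write $G_{\mu\nu}=\langle\xi_\mu,\xi_\nu\rangle$.

### C.1 Theorem 3.1

At a fixed point $x$, let $\mathbb E$ denote expectation under $p=p(x)$ on $\{0,\dots,M\}$, so that $\mathbb E\xi=x$. Let $\rho$ be the top eigenvalue of $\Sigma(x)$. Stability means $\rho\le1$. Cauchy–Schwarz in each direction gives, for every real function $g$ on $\{0,\dots,M\}$,

$$\|\mathbb E[g(\xi-x)]\|^2\le\rho\operatorname{Var}(g).\tag{C.1}$$

Taking $g=\mathbf 1_{\{\mu\}}$ at a stable fixed point gives

$$p_\mu\|\xi_\mu-x\|^2\le1-p_\mu.\tag{C.2}$$

We start with the pure states.

**Lemma C.1 (Uniqueness of Pure States).** For each $\mu$ there is at most one $\mu$-pure stable fixed point.

*Proof.* Suppose $x$ and $x+lv$ are two, with $l>0$ and $\|v\|=1$. Put $\Lambda(\tau)=\log(K+Z(x+\tau v))$. The fixed-point equations give $\int_0^l\Lambda''=l$, and stability gives $\Lambda''(0),\Lambda''(l)\le1$. Hence $\Lambda''$ attains its maximum over $[0,l]$ at an interior point $\tau$, where

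$$\Lambda''\ge1,\qquad\Lambda'''=0,\qquad\Lambda''''\le0.$$

These derivatives are the cumulants of $\langle\xi,v\rangle$ under $p(x+\tau v)$. The standardized variable $X$ thus has $\mathbb EX=\mathbb EX^3=0$, $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Since $\log p_\mu$ is concave, $p_\mu(x+\tau v)>2/3$. So $X$ has an atom $z$ of mass greater than $2/3$.

We now use the classical Christoffel-function bound. The functions $1$, $X$ and $X^2-1$ are orthogonal, and $\mathbb E(X^2-1)^2\le2$. For $\phi(X)=1+zX+\frac12(z^2-1)(X^2-1)$ this gives

$$\mathbb P(X=z)\,\phi(z)^2\le\mathbb E\phi(X)^2\le1+z^2+\tfrac12(z^2-1)^2=\phi(z).$$

As $\phi(z)=(3+z^4)/2$, we get $\mathbb P(X=z)\le2/3$, a contradiction. ∎

Next, we show that a mixed stable state gives very little weight to each pattern.

**Lemma C.2 (Dichotomy).** Let $K\ge\max\{c_\star S,10^6\}$. Every mixed stable fixed point has $\max_{\mu\in[M]}p_\mu\le200/K$ and $\|x\|^2\le5$.

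*Proof.* Relabel so that $\ell=\langle\xi_1,x\rangle$ is the largest of the $M$ logits, and put $w=\xi_1-x$. Since

$$\|x\|^2=\sum_{\mu\ge1}p_\mu\langle\xi_\mu,x\rangle\le(1-p_0)\ell,$$

we have $\langle w,x\rangle\ge p_0\ell$. Also $p_0e^{G_{1\nu}}/K=p_\nu e^{\langle w,\xi_\nu\rangle}$ for $\nu\ge1$. Using $e^z\ge1+z$ and then (C.2),

$$\begin{aligned}\frac{p_0S}K&\ge\sum_{\nu\ge2}p_\nu\big(1+\langle w,\xi_\nu\rangle\big)\\&=1-p_0-p_1+(1-p_1)\langle w,x\rangle-p_1\|w\|^2\\&\ge p_0\big((1-p_1)\ell-1\big).\end{aligned}$$

Therefore $(1-p_1)\ell\le1+1/c_\star<4.77$, and

$$Kp_1=p_0e^\ell\le f(1-p_1),\qquad f(y)=ye^{4.77/y}.$$

The function $f$ decreases on $(0,1]$, with $f(1/3)<6\cdot10^5$, $f(0.4)<10^5$ and $f(0.9)<200$. Starting from $p_1\le2/3$, we obtain in turn $p_1\le0.6$, $p_1\le0.1$ and $p_1\le200/K$. Finally, $\|x\|^2\le4.77/(1-p_1)<5$. ∎

The sharp constant needs a bound on mutual information. Let

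$$J(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta).$$

**Lemma C.3 (Two-Point Coupling).** Let $(q_+,q_-)$ be a probability vector, let $\theta\in[0,1)$, and put $\Pi_{ij}=(1-\theta)q_iq_j+\theta q_i\mathbf 1_{i=j}$. Then

$$I(\theta):=\sum_{i,j}\Pi_{ij}\log\frac{\Pi_{ij}}{q_iq_j}\le J(\theta).$$

*Proof.* Put $Q=q_+q_-\le1/4$. If $Q=0$, then $I=0$. Otherwise $I$, $J$ and their first derivatives vanish at $0$, and

$$I''(\theta)=\sum_{i,j}\frac{Q^2}{\Pi_{ij}}=\frac{Q(1+\theta)}{(1-\theta)\big(\theta+Q(1-\theta)^2\big)}.$$

This is nondecreasing in $Q$. At $Q=1/4$ it equals $1/(1-\theta^2)=J''(\theta)$. ∎

**Lemma C.4 (A Flat Direction Forces Crosstalk).** Let $K>0$. Let $x$ be a fixed point with $\rho\ge1$ and $\eta:=b\max_{\mu\in[M]}p_\mu\le1/5$. Then

$$(1-5\eta)K\le c_\star(S+1).$$

*Proof.* Put $a=(S+1)/K$ and $\theta=\tanh s_\star=0.966\ldots$. The identities $\theta(s_\star-1)=1$ and $J(\theta)=\theta s_\star-\log\cosh s_\star$ give

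$$-\log c_\star=\theta+1+\log\theta-J(\theta).\tag{C.3}$$

**Step 1: a variational lower bound on $a$.** Let $\widetilde G$ be the Gram matrix with its diagonal set to zero. For each $\mu\in[M]$,

$$a\ge\frac1K\sum_{\nu=1}^Me^{\widetilde G_{\mu\nu}}=\sum_{\nu=1}^M\frac{p_\nu}{p_0}e^{\widetilde G_{\mu\nu}-\langle x,\xi_\nu\rangle}.$$

Let $\pi$ be a distribution on $[M]^2$ with both marginals equal to $r$, and put $u=\sum_\mu r_\mu\xi_\mu$. Apply Jensen's inequality in row $\mu$ with weights $\pi_{\mu\nu}/r_\mu$, and average over $\mu\sim r$. This yields

$$\log a\ge\sum_{\mu,\nu}\pi_{\mu\nu}G_{\mu\nu}-\langle x,u\rangle-b\sum_\mu\pi_{\mu\mu}-\sum_{\mu,\nu}\pi_{\mu\nu}\log\frac{p_0\pi_{\mu\nu}}{r_\mu p_\nu}.\tag{C.4}$$

For a first application, put $\gamma=1-p_0$, $r_\mu=p_\mu/\gamma$ and $\pi=r\otimes r$. Then $x=\gamma u$, so the first two terms have a nonnegative sum. Hence

$$a\ge(\gamma/p_0)\,e^{-\eta/\gamma}.\tag{C.5}$$

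**Step 2: reduction to two clusters.** Let $v$ be a unit top eigenvector of $\Sigma(x)$. Put $t_\mu=\langle\xi_\mu-x,v\rangle$ for $0\le\mu\le M$, so that $\mathbb Et=0$ and $\mathbb Et^2=\rho$. Let $A_\pm=\{\mu\in[M]:\pm t_\mu>0\}$. At least one of these sets is nonempty, and below $i,j$ range over the nonempty ones.

Let $g$ be the orthogonal projection in $L^2(p)$ of the constant $1$ onto the span of $\mathbf 1_{\{0\}}$, $t\mathbf 1_{A_+}$ and $t\mathbf 1_{A_-}$. Explicitly, $g_0=1$,

$$g_\mu=\frac{t_\mu}{\tau_j}>0\quad\text{on }A_j,\qquad\tau_j=\frac{\sum_{A_j}p_\nu t_\nu^2}{\sum_{A_j}p_\nu t_\nu},$$

and $g=0$ elsewhere. Define

$$P_j=\sum_{A_j}p_\mu g_\mu=\sum_{A_j}p_\mu g_\mu^2,\qquad P=\sum_jP_j,\qquad\omega=p_0+P=\mathbb Eg=\mathbb Eg^2\le1.$$

Let $r^j$ be the distribution $p_\mu g_\mu/P_j$ on $A_j$, and let $u_j$ be the mean of $\xi$ under it. Under $r^j$ the mean of $t$ is $\tau_j$ and the mean of $g$ is $1$. Moreover $P_j\tau_j^2=\sum_{A_j}p_\mu t_\mu^2$.

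Put $q_j=P_j/P$ and take $\Pi$ from Lemma C.3. We apply (C.4) with

$$\pi=\sum_{i,j}\Pi_{ij}\,r^i\otimes r^j,\qquad r_\mu=\frac{p_\mu g_\mu}P,\qquad u=\sum_jq_ju_j.$$

**Step 3: the terms of (C.4).** On $A_i\times A_j$, the ratio inside the logarithm is $\frac{\Pi_{ij}}{q_iq_j}\cdot\frac{p_0g_\nu}P$. The mean of $\log g$ under $r$ is at most $0$, by Jensen's inequality. By Lemma C.3, the last sum in (C.4) is therefore at most $J(\theta)+\log(p_0/P)$.

Since $\Pi_{jj}\le q_j$, the diagonal term satisfies

$$b\sum_\mu\pi_{\mu\mu}\le b\sum_j\sum_{A_j}\frac{p_\mu^2g_\mu^2}{PP_j}\le\frac{2\eta}P.$$

Let $\sigma^2$ be the variance of $\tau_j$ under $q$. Then

$$\sum_{\mu,\nu}\pi_{\mu\nu}G_{\mu\nu}=\|u\|^2+\theta\sum_jq_j\|u_j-u\|^2\ge\|u\|^2+\theta\sigma^2.$$

Next put $z=\mathbb E[g(\xi-x)]=Pu-\omega x$ and $h=\langle u,v\rangle$. The function $t$ lies in the span onto which we projected, so $\langle z,v\rangle=\mathbb E[gt]=\mathbb Et=0$. By (C.1), $\|z\|^2\le\rho\omega(1-\omega)$. Completing the square in the directions orthogonal to $v$ gives

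$$\|u\|^2-\langle x,u\rangle=\frac{p_0\|u\|^2+\langle z,u\rangle}\omega\ge\frac{p_0h^2}\omega-\frac{\rho(1-\omega)}{4p_0}.$$

From $\langle z,v\rangle=0$ we also get $t_0=-Ph/\omega$ and $\sum_jq_j\tau_j=p_0h/\omega$. Consequently

$$\rho=p_0t_0^2+\sum_jP_j\tau_j^2=P\Big(\sigma^2+\frac{p_0h^2}\omega\Big).$$

Inserting these estimates into (C.4) and using $\theta\le1$,

$$\log a\ge\frac{\theta\rho-2\eta}P-\frac{\rho(1-\omega)}{4p_0}-J(\theta)-\log\frac{p_0}P.$$

**Step 4: optimization.** Put $y=p_0/P$ and $\theta'=\theta-2\eta>1/2$. Since $\rho\ge1$, we have $\theta\rho-2\eta\ge\rho\theta'$. Also $1/P=1+y+(1-\omega)/P$. Thus

$$\log a\ge\theta'(1+y)-\log y-J(\theta)+\frac{\rho(1-\omega)}P\Big(\theta'-\frac1{4y}\Big).$$

If $4\theta'y\ge1$, we drop the last term and use $\theta'y-\log y\ge1+\log\theta'$. With (C.3) this gives

$$c_\star a\ge(\theta'/\theta)\,e^{-2\eta}.\tag{C.6}$$

If $4\theta'y<1$, then $\gamma/p_0\ge P/p_0>4\theta'>1$. So $\gamma>1/2$, and (C.5) gives $a\ge4\theta'e^{-2\eta}$. Since $4\theta c_\star=1.02\ldots>1$, inequality (C.6) holds in this case too.

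The right side of (C.6) is at least $(1-3\eta)(1-2\eta)\ge1-5\eta$. ∎

*Proof of Theorem 3.1.* Part 2 follows from Lemma C.1 and (C.2).

For part 1, let the no-op weight be $1/\kappa$ with $\kappa\in[0,1/K]$. The weights $p_\mu=\kappa e^{\langle\xi_\mu,x\rangle}/(1+\kappa Z(x))$ are smooth in $(x,\kappa)$, including at $\kappa=0$. Let $\mathcal Z$ be the set of pairs $(x,\kappa)$ such that $x$ is a mixed stable fixed point. It is closed, and it is bounded because $\|x\|\le m$. Its fibre over $\kappa=0$ is the single point $x=0$, where $\rho=0$.

Consider a point of $\mathcal Z$ with $\kappa>0$. Lemma C.2 gives $\max_{\mu\in[M]}p_\mu\le200\kappa<2/3$ and $\eta\le200b\kappa\le1/5$. If $\rho=1$, Lemma C.4 would give $1/\kappa\le c_\star(S+1)+10^3b<K_\star$, which is false. Hence $\rho<1$.

So the inequalities defining $\mathcal Z$ are strict at each of its points, and the Hessian there is positive definite. By the implicit function theorem, $\mathcal Z$ is locally the graph of a continuous function of $\kappa$. By compactness, its fibres are finite and their cardinality is locally constant on $[0,1/K]$. That cardinality is therefore $1$. Lemma C.2 supplies the stated bounds.

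For part 3, orbits are bounded, so (2.1) and Fact B.1 show that each converges to a fixed point. Let $V$ be the span of the patterns. The map $\mathcal T_K$ takes values in $V$ and depends only on the projection of its argument onto $V$. Its Jacobian $\Sigma(x)$ is positive definite on $V$, because $0,\xi_1,\dots,\xi_M$ all have positive weight. Applying Fact B.2 on $V$, and then Fubini's theorem, shows that the limit has $\rho\le1$ for almost every query. ∎

### C.2 Theorem 3.2

Let $0<s<b$ and $M=2n$ with $n\ge2$. Write $\mathbb R^{M-1}=\mathbb R\mathbf e\oplus V_+\oplus V_-$ as an orthogonal sum, where $\|\mathbf e\|=1$ and $\dim V_\pm=n-1$. Let $w_{\pm,1},\dots,w_{\pm,n}$ be a centered regular simplex in $V_\pm$ with squared norms $b-s$. The *two-cluster set* is

$$\xi_{\pm,i}=\pm\sqrt s\,\mathbf e+w_{\pm,i}.$$

Its patterns have squared norm $b$, and every row of the crosstalk has the same sum,

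$$S=(n-1)e^{s-(b-s)/(n-1)}+ne^{-s}<M\cosh s.\tag{C.7}$$

**Lemma C.5 (Two Mixed Minima).** If $b-s<n-1$ and $0\le K<M(s-1)$, the two-cluster set has at least two mixed local minima.

*Proof.* On the axis $x=\tau\mathbf e$, the weights are uniform within each cluster. So the gradient is parallel to the axis, and each pattern has weight at most $1/2$. The block of $\Sigma$ orthogonal to the axis is at most $\frac{b-s}{n-1}I\prec I$. Hence, near any point of the axis, $\mathcal H_K(\tau\mathbf e+z)\ge\mathcal H_K(\tau\mathbf e)$ for all small $z\perp\mathbf e$.

Along the axis the energy is

$$\tfrac12\tau^2-\log\big(K+M\cosh(\sqrt s\,\tau)\big),$$

which has the form of the mean-field Blume–Capel free energy. It is even and coercive, and its second derivative at $0$ is $1-Ms/(K+M)<0$. It therefore has two nonzero global minimizers $\pm\tau_\star$. Both are mixed local minima of $\mathcal H_K$. ∎

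*Proof of Theorem 3.2.* Take $s=s_\star$. By (C.7), $K\le c_\star S<c_\star M\cosh s_\star=M(s_\star-1)$. Also $b<n-1$, so Lemma C.5 applies. ∎

### C.3 Lemma 3.1

*Proof.* If $\|x-\xi_\mu\|\le R$, then $1-p_\mu\le\sum_{\nu\ne\mu}p_\nu/p_\mu\le\epsilon_\mu e^{2\beta mR}$, where the sum includes $\nu=0$. Hence

$$\|\mathcal T_K(x)-\xi_\mu\|\le2m\epsilon_\mu e^{2\beta mR},\qquad\beta\|\Sigma(x)\|\le4b\epsilon_\mu e^{2\beta mR}.$$

For $R_0=1/(2\beta m)$, these bounds show that $\mathcal T_K$ is a contraction of the ball of radius $R_0$ into itself. Its fixed point lies within $2em\epsilon_\mu$ of $\xi_\mu$, has positive definite Hessian, and has $1-p_\mu\le e\epsilon_\mu<1/4$. The first bound also shows that the larger ball in the statement is mapped into the ball of radius $R_0$. ∎

### C.4 Theorem 3.3

Put $B=e^{b-1}/b$, so that $L=S/B$. All asymptotics refer to $b\to\infty$ and are uniform in the patterns.

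**Lemma C.6 (Sharp Storage Condition).**

(a) Let the patterns have equal norms, and let $K+S\le(1-\delta)B$ with $b\ge b_0(\delta)$. Then every pattern is stored.

(b) Take the two-cluster set with $s=s_\star$ and $9<b<n-1$. If some pattern is stored, then $K+S\le Bb/(b-9)$.

*Proof.* (a) From $\|\sum_\mu\xi_\mu\|^2\ge0$ and $e^z\ge1+z$ we get $S\ge M-1-b$. Thus $M=O(B)$.

We show that $\xi_1$ is stored. Let $\mathcal C$ be the convex hull of the patterns, together with $\xi_0=0$ if $K>0$. Put

$$D=\big\{x\in(1-\tfrac1b)\xi_1+\tfrac1b\mathcal C:\ \langle\xi_1,x\rangle\ge b-1\big\}.$$

This set is compact and contains $\xi_1$.

The function $W(x)=\sum_{\nu\ge2}e^{\langle\xi_\nu,x\rangle}$ is convex, so it suffices to bound it at the points $(1-\frac1b)\xi_1+\frac1b\xi_j$. There, each term with $\nu\ne j$ is at most $e^{G_{1\nu}}+e^{G_{j\nu}}/b$. For the term $\nu=j\ge2$, put $z=b-G_{1j}$. Since $e^{G_{1j}}\le B$, we have $\log b\le z\le2b$. This term exceeds $e^{G_{1j}}$ by

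$$e^{b-z}(e^{z/b}-1)\le e^{b+2}ze^{-z}/b=O(B\log b/b).$$

Therefore $W\le S+\max\{S,M\}/b+o(B)=S+o(B)$ on $D$. For $x\in D$ it follows that

$$1-p_1\le(K+W(x))\,e^{1-b}\le\frac{1-\delta+o(1)}b.\tag{C.8}$$

If $G_{1\nu}=-z<0$, then $\langle\xi_\nu,x\rangle\le1-z/2$ on $D$, so $zp_\nu\le ze^{2-b-z/2}\le e^{2-b}$. Hence

$$\langle\xi_1,\mathcal T_K(x)\rangle\ge bp_1-Me^{2-b}\ge b-1+\delta-o(1).\tag{C.9}$$

All generators of $\mathcal C$ have positive weight under $p(x)$. By (C.8) and (C.9), $\mathcal T_K$ thus maps $D$ into its interior relative to the affine hull $\mathcal A$ of $\mathcal C$. A minimizer of $\mathcal H_K$ on $D$ is a fixed point by (2.1). It therefore lies in that interior and is a local minimum on $\mathcal A$.

For $x\in\mathcal A$ and $w\perp\mathcal A-\mathcal A$ we have $\mathcal H_K(x+w)=\mathcal H_K(x)+\frac12\|w\|^2$. So the minimizer is a local minimum in $\mathbb R^d$. It is $1$-pure by (C.8).

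(b) All off-diagonal inner products lie in $[-s,s]$. Let $x$ be a $1$-pure fixed point and put $y=1-p_1<1/3$. Then

$$\langle\xi_1,x\rangle\le b-yb+ys,\qquad\langle\xi_\nu,x\rangle\ge G_{1\nu}-2ys\quad(\nu\ge2).$$

Consequently

$$ye^{2y}\ge\frac y{1-y}\ge(K+S)\,e^{-b+y(b-3s)}.$$

Since $3s+2<9$, we get $(K+S)e^{-b}\le ye^{-y(b-9)}\le\frac1{e(b-9)}$. ∎

*Proof of Theorem 3.3.* The first assertion of part 1 is Lemma C.6(a) with $K=0$. In part 2, $K_\star+S=(1+c_\star)S+o(B)\le(1-\delta/2)B$. So all patterns are stored, and Theorem 3.1 gives exactly $M+1$ local minima.

For the converse assertions, fix $L_0>0$ and take the two-cluster set with $s=s_\star$ and $n=\lceil L_0B/(2\cosh s_\star)\rceil$. By (C.7), its load tends to $L_0$.

With $L_0=1+\delta/2$, Lemma C.6(b) shows that no pattern is stored for large $b$.

With $L_0=(1+\delta/2)/(1+c_\star)$, suppose some $K$ gives a clean model. It has at most one mixed local minimum, so Lemma C.5 and (C.7) force $K>c_\star S$. Then $K+S\ge(1+\delta/2-o(1))B$, which contradicts Lemma C.6(b). ∎

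### C.5 Corollary 3.1

*Proof.* The inner product $t$ of two independent uniform unit vectors has density at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Hence $\mathbb Ee^{\lambda dt}\le e^{d\zeta(\lambda)+o(d)}$.

Choose $\tau\in(0,1)$ with $2\alpha+\frac12\log(1-\tau^2)<0$. By a union bound, all pairwise inner products are at most $\tau$ with probability $1-o(1)$.

Condition on $\xi_\mu$ and put $t_\nu=\langle\xi_\mu,\xi_\nu\rangle$. The variable

$$Y=\sum_{\nu\ne\mu}e^{\lambda d(t_\nu-\tau)}\mathbf 1\{t_\nu\le\tau\}$$

is a sum of independent terms in $[0,1]$. So $\mathbb Ee^Y\le e^{2\mathbb EY}$, and $\mathbb P(Y>2\mathbb EY+d^2)\le e^{-d^2}$. A union bound over $\mu$ gives, with probability $1-o(1)$,

$$S\le e^{(\alpha+\zeta(\lambda))d+o(d)}+d^2e^{\lambda\tau d}.$$

Fix $\kappa$ with $\max\{\alpha+\zeta(\lambda),\lambda\tau\}<\kappa<\lambda$. On this event, $K=e^{\kappa d}\ge K_\star$ for large $d$, and $b(K+S)e^{-b}\to0$. Lemma 3.1 and Theorem 3.1 finish the proof. ∎

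### C.6 Corollary 3.2

*Proof.* In part 1, $S\le K$, $K\ge M$ and $b=O(\log M)$. So $K\ge K_\star$ for large $M$. Also $Ke^{-\beta}=M^{-\delta}$, so $b\epsilon_\mu\le2\beta M^{-\delta}\to0$. Lemma 3.1 and Theorem 3.1 apply.

For part 2, take the two-cluster set with $b=\beta$ and $s=\beta(1-\Delta)$, and divide it by $\sqrt\beta$. The resulting unit patterns do not depend on $\beta$, and their pairwise inner products are at most $1-\Delta$.

If $s>2$, then $K\le M<M(s-1)$ and $b-s=\beta\Delta<n-1$. Lemma C.5 gives two mixed local minima, so the model is not clean.

If $s\le2$, then $\beta\le2/(1-\Delta)$. Every fixed point has norm at most $1$, so $p_\mu\le e^{2\beta}/M<2/3$ for large $M$. No pattern is stored. ∎
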